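# The Densitron Algorithm: High-Dimensional Monotone Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exponential family has density proportional to $\exp(w\cdot\phi(x))$. We replace the exponential by an unknown nondecreasing function $u$ and learn from unlabeled samples. Every distribution on $\{0,1\}^n$ whose probabilities are a nondecreasing function of a linear form turns out to be properly learnable in total variation in polynomial time, with no condition on the weights or the function. For general bounded features, a known base distribution and a $G$-Lipschitz $u$, the time is polynomial in $\log G$, provided that halfspaces of the base distribution can be sampled and measured.

For Ising energies of bounded width we dispense with the sampler. If the slopes of $\ln u$ lie between two known positive constants and the nonzero couplings are bounded away from zero, we recover the unknown interaction graph in polynomial time, up to $O(\log n)$ edges in expectation. Such distributions in general have no Markov property.

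## 1 Introduction

Suppose that we record which of $n$ neurons fire in each short time window, and want a model of the patterns $x$ that occur. The usual model gives each pattern a score $w\cdot\phi(x)$, where $\phi$ lists single neurons and pairs, and makes its probability exponential in the score. The exponential is a strong assumption. Humplik and Tkačik [15] obtained better models of retinal recordings by fitting this function from data as well.

We assume only that a higher score never makes a pattern less likely. The data come from a distribution $P$ whose density with respect to a known base distribution $\mu$ is
$$p(x)=u\big(w\cdot\phi(x)\big),$$
where the *direction* $w$ and the nondecreasing *link* $u$ are both unknown. We study three problems, each giving the learner less help than the one before.

1. **Idealized problem.** The domain is finite, $p$ is given in full, and $\ln u$ is Lipschitz. We want a direction and a link that nearly reproduce $p$.

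2. **Density problem.** We have only samples, and $u$ may be exponentially steep. We can sample and measure halfspaces under $\mu$. We want a direction and a link that are accurate in total variation.

3. **Ising problem.** We have only samples, and the score is an Ising energy on an unknown graph, so that sampling from a candidate model may be intractable. We want the graph and the couplings.

The Isotron of Kalai and Sastry [17] showed that regression does not require a known link. One might try to solve the density problem by training it to distinguish $P$ from $\mu$. In high dimension, however, these two distributions are usually almost singular. A classifier can then be nearly perfect while saying almost nothing about $p$.

We instead compare $P$ with $\mu$ inside the level sets of the current monotone fit. Restricting both distributions to the same set leaves their likelihood ratio monotone in the true direction. Within a level set, the current direction is of almost no help in telling them apart. Any remaining difference therefore separates the current direction from the true one.

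**Related work.** Monotone density estimation in one dimension goes back to Grenander [13]. We use Birgé's idea of geometric discretization [1] and Polonik's description of the estimator through excess mass [20].

In high dimension, the closest results fix the link. For the exponential link, Singh and Vishnoi [21] reduce fitting to approximate counting. For the threshold link, De, Diakonikolas and Servedio [8] learn the uniform distribution on a halfspace of the cube. Canonne, De and Servedio [4] treat threshold links over continuous base distributions. The plan of combining a sampler with a cutting-plane learner comes from [8], whose halfspace theorem is the threshold case of our Corollary 1. To our knowledge, no polynomial-time algorithm was known for an unknown link.

Work on single-index models following the Isotron, such as [16, 23], concerns labeled data. Our use of outlier removal to avoid a margin follows [2, 6, 9].

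Ising models with the exponential link are efficiently learnable [3, 22, 19], by arguments that rest on the Markov property. For the third problem we borrow the estimation of a temperature from one configuration [5], conditioning on the complement of a weakly interacting set [7], and the spin-flip argument of [19].

### 1.1 Formal results

Features $\phi:X\to\mathbb B_d$ take values in the Euclidean unit ball, and $w\in\mathbb B_d$. For functions, $\|f\|_1=\int|f|\,d\mu$. We write $P_B$ and $\mu_B$ for the distributions conditioned on a set $B$. Except in Corollary 1, running time counts operations on real numbers.

The idealized problem has an exact counterpart of the Isotron bound.

**Theorem 1** *Let $X$ be finite and let $\mu$ have full support. Suppose $u>0$ and $0\le\ln u(b)-\ln u(a)\le\beta(b-a)$ for $a\le b$. Then the densities $q^t$ computed by* DENSITRON *satisfy*
$$\sum_{t=1}^\infty\|p-q^t\|_1^2\le\beta^2 .$$

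#### 1.1.1 Density theorem

Let $G\ge2$. Let $W\subseteq\mathbb B_d$ be a known convex set that has a separation oracle and contains a ball of radius $1/G$. The main example is $W=\mathbb B_d$. An *upper set* for $v$ is a set $S=\{x:v\cdot\phi(x)\ge s\}$, with $s\in[-\infty,\infty]$.

A *halfspace oracle* takes $v\in W$, an upper set $S$ for $v$, and $\zeta\in(0,1)$. Except with probability $\zeta$, it estimates $\mu(S)$ to within $\zeta(\mu(S)+1/G)$. If $\mu(S)\ge\zeta/G$, it also samples from a distribution within total variation $\zeta$ of $\mu_S$. The oracle has no information about $P$.

**Theorem 2** *Suppose $w\in W$ and $u:[-1,1]\to[0,\infty)$ is nondecreasing and $G$-Lipschitz. Given $G$ and $\epsilon,\delta\in(0,1)$, samples from $P$, and a halfspace oracle,* DENSITRON II *outputs, with probability at least $1-\delta$, a direction $\hat w\in W$ and a nondecreasing step function $\hat u\ge0$ with*
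$$\|\hat u(\hat w\cdot\phi)-p\|_1\le\epsilon .$$
*The numbers of samples, operations and oracle calls, and the values of $1/\zeta$ used, are* $\mathrm{poly}(d,\log G,1/\epsilon,1/\delta)$.

After normalization, the output is within total variation $\epsilon$ of $P$. It is a mixture of distributions $\mu_S$, so the oracle can approximately sample from it. The logarithm matters: even a biased product distribution on the cube has exponentially large $G$.

In the following two settings the oracle can be implemented.

**Corollary 1** *Let $P$ be any distribution on $\{0,1\}^n$ such that $P(x)$ is a nondecreasing function of $w\cdot x$ for some $w\in\mathbb R^n$. With probability $1-\delta$, a distribution of the same form within total variation $\epsilon$ of $P$ can be found from samples in* $\mathrm{poly}(n,1/\epsilon,1/\delta)$ *bit operations.*

**Corollary 2** *Let $\mu$ be uniform on $[0,1]^n$. Suppose $v\cdot\phi$ is concave, with efficiently computable values and supergradients, for every $v\in W$. Then Theorem 2 holds without a halfspace oracle, in time polynomial also in $n$.*

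Corollary 2 covers, for example, nonincreasing Lipschitz functions of an unknown convex quadratic on the box.

#### 1.1.2 Ising theorem

For $x\in\{\pm1\}^n$ with $n\ge2$, let
$$H_w(x)=\sum_{1\le i<j\le n}w_{ij}x_ix_j+\sum_{i=1}^n w_{i0}x_i ,$$
and put $w_{ji}=w_{ij}$ and $w_{ii}=0$. Let $\mathcal W$ be the set of $w$ of *width* at most one, meaning $\sum_{j=0}^n|w_{ij}|\le1$ for every $i\ge1$. We assume that $P(x)\propto u(H_w(x))$ with $w\in\mathcal W$, and that for known constants $0<\alpha\le\beta$,
$$\alpha(b-a)\le\ln u(b)-\ln u(a)\le\beta(b-a)\qquad\text{for all }a\le b. \tag{1}$$
The slope of $\ln u$ may vary arbitrarily between these bounds. The conditional law of one spin can therefore depend on all the others.

The link can absorb a change of scale, so we measure error by
$$\mathrm{err}(\hat w)=\min_{c\in[\alpha/\beta,\ \beta/\alpha]}\ \sum_{1\le i<j\le n}|w_{ij}-c\,\hat w_{ij}|^3 .$$
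For a graph with $\Theta(n)$ edges of constant weight, the zero vector has error $\Theta(n)$.

**Theorem 3** *Assume* (1) *and $w\in\mathcal W$. There are polynomial-time algorithms, using only samples from $P$, with the following guarantees.*

*(a) In general, $\mathbb E\,\mathrm{err}(\hat w)=O(\sqrt n\log n)$.*

*(b) If every nonzero coupling has magnitude at least a known constant $\gamma>0$, then $\mathbb E\,\mathrm{err}(\hat w)=O(\log n)$. The algorithm also outputs a graph that differs from the true one in $O(\log n)$ edges in expectation.*

*The implied constants depend only on $\alpha,\beta$ and, in (b), on $\gamma$.*

The error cannot be driven to zero, even with infinitely many samples. Take a perfect matching on $n\ge4$ spins with all weights equal to $1$ except one. Let that weight be $1/4$ in $w$ and $1/2$ in $w'$. Then $H_{w'}=V(H_w)$ for a piecewise linear $V$ with slopes $2$ and $2/3$. So $(w,e^V)$ and $(w',\exp)$ define the same distribution, although $w$ and $w'$ are not proportional.

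### 1.2 Algorithms

For finite $X$, let $\mathrm{PAV}(v)$ be the nondecreasing function of $v\cdot\phi$ that is closest to $p$ in $L^2(\mu)$. The Pool Adjacent Violators algorithm computes it. On each of its level sets it equals the $\mu$-average of $p$, so it is itself a density.

> **DENSITRON**
>
> Set $w^1:=0$. For $t:=1,2,\ldots$:
> $$q^t:=\mathrm{PAV}(w^t),\qquad w^{t+1}:=w^t+\int(p-q^t)\,\phi\,d\mu .$$

The general algorithm replaces the additive update by an ellipsoid step. It also computes only a geometric sequence of level sets of the monotone fit. Its subroutines TEST and CUT, and its parameters $\epsilon_0,\eta,\kappa$, are specified in Section 2.2.

> **DENSITRON II**
>
> Let $c_j:=\epsilon_0(1+\eta)^j$, and let $k$ be least with $c_k\ge3G$. Run the ellipsoid method starting from $\mathbb B_d$. If its center $v$ is outside $W$, cut using the separation oracle for $W$. Otherwise:
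>
> 1. Find upper sets $S_0\supseteq\dots\supseteq S_k=\emptyset$ for $v$, where $S_j$ nearly maximizes $P(S)-c_j\mu(S)$. Let $B_j:=S_j\setminus S_{j+1}$.
> 2. Run TEST on $(P_{B_j},\mu_{B_j})$ for every slab $B_j$ whose estimated $P$-mass is at least $3\kappa/2$.
> 3. If every answer is "close", output $\sum_{j<k}c_j\mathbf 1_{B_j}$.
> 4. Otherwise run CUT on a slab declared "far" to get a vector $g$, and keep the halfspace $\{w':g\cdot w'\ge g\cdot v\}$.

The version for Ising energies is described in Section 3.

## 2 Analysis

### 2.1 Idealized analysis

This argument adapts that of [17], with relative entropy in place of squared error. Write $g^t=w^{t+1}-w^t$ and $e_t=\|p-q^t\|_1^2$.

**Lemma 1** *Under the assumptions of Theorem 1, $\beta\,w\cdot g^t\ge e_t$ and $\|w^{t+1}\|^2-\|w^t\|^2\le e_t$.*

**Proof:** The values of $q^t$ are averages of values of $p$, so they lie in the range of $u$. Let $\iota$ be a right inverse of $u$. Since $p-q^t$ integrates to zero on each level set of $q^t$,
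$$\beta\,w\cdot g^t=\beta\int(p-q^t)\big(w\cdot\phi-\iota(q^t)\big)d\mu\ \ge\int(p-q^t)(\ln p-\ln q^t)\,d\mu\ \ge e_t .$$
The first inequality holds pointwise by the slope bound. The second is Pinsker's inequality, applied in both directions.

Adding a positive multiple of $w^t\cdot\phi$ to $q^t$ preserves monotonicity. The optimality of $q^t$ thus gives $w^t\cdot g^t\le0$. Also $\|g^t\|\le\|p-q^t\|_1$. These two facts give the second claim. ■

**Proof:**[Theorem 1] Let $E=\sum_{t\le T}e_t$. Summing Lemma 1 gives $E\le\beta\,w\cdot w^{T+1}\le\beta\|w^{T+1}\|\le\beta\sqrt E$. ■

### 2.2 General analysis

We now identify $x$ with $\phi(x)\in\mathbb B_d$. Since $p$ integrates to one and $u$ is $G$-Lipschitz, $p\le1+2G\le3G$. We first construct the slabs.

**Lemma 2** *Given $v\in W$ and $\xi\in(0,1)$, step 1 can be carried out with high probability, at cost polynomial in $d,k,1/\xi$, so that for all $j\le k$ and all upper sets $S$ for $v$,*
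$$P(S_j)-c_j\mu(S_j)\ge P(S)-c_j\mu(S)-\xi. \tag{2}$$
*Consequently, for $j<k$,*
$$P(B_j)\ge c_j\mu(B_j)-\xi,\qquad P(S\cap B_j)\le c_{j+1}\mu(S\cap B_j)+\xi, \tag{3}$$
*and $P(X\setminus S_0)\le\epsilon_0+\xi$.*

**Proof:** Let $\zeta=\xi/11$. By the Dvoretzky–Kiefer–Wolfowitz inequality, we can draw a sample whose empirical distribution $\hat P$ is within $\zeta$ of $P$ on all upper sets. The *candidates* are $\emptyset$ and the upper sets whose thresholds are sampled values of $v\cdot x$. Obtain an oracle estimate $\hat\mu(S)$ for each, with $\hat\mu(\emptyset)=0$. For $j<k$, let $S_j$ be a candidate maximizing the score $\hat P(S)-c_j\hat\mu(S)$.

These sets are nested. Otherwise some $S\subsetneq S'$ would maximize the scores at levels $c<c'$ respectively. With $\Delta=\hat\mu(S')-\hat\mu(S)$, this gives $c'\Delta\le\hat P(S')-\hat P(S)\le c\Delta$. That is impossible because the middle term is positive.

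For $j<k$, it suffices to prove (2) for sets $S$ with $P(S)\ge c_j\mu(S)$. Such a set has $c_j\mu(S)\le1$ and contains a candidate with the same empirical mass. Since $c_j<3G$, that candidate scores at least $P(S)-c_j\mu(S)-5\zeta$. The winner has nonnegative score, which forces $c_j\mu(S_j)\le2$. Its score is therefore at most $P(S_j)-c_j\mu(S_j)+6\zeta$. This proves (2) for $j<k$. For $j=k$ it follows from $p\le c_k$.

For the consequences, use (2) to compare $S_j$ with $S_{j+1}$ at level $c_j$, then $S_{j+1}$ with $S_{j+1}\cup(S\cap B_j)$ at level $c_{j+1}$, and finally $S_0$ with $X$. ■

Next we study the problem that arises inside one slab. Let $P'$ and $Q'$ be distributions on $\mathbb B_d$ with $dP'/dQ'=r(w\cdot x)$. Here $r\ge0$ is nondecreasing and $L$-Lipschitz, with $L\ge1$. Fix $\tau,\delta\in(0,1)$.

Draw $m$ independent pairs $(x_i,\sigma_i)$. The label $\sigma_i$ is a fair sign, and $x_i$ comes from $P'$ if $\sigma_i=1$ and from $Q'$ otherwise. Number the pairs in increasing order of $v\cdot x_i$, breaking ties at random. Set
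$$K=\Big\lceil\sqrt{14d^2\ln(m+1)+2\ln(4/\delta)}\Big\rceil,\qquad\lambda=\frac{\tau^2}{128K^2},\qquad\nu=\frac{\tau}{8L}.$$
Write $\bar x_i=(x_i,1)$. For $T\subseteq[m]$, let $A_T=\nu^2I+\sum_{i\in T}\bar x_i\bar x_i^\top$. Call $i\in T$ an *outlier* of $T$ if $\bar x_i^\top A_T^{-1}\bar x_i>\lambda$.

A *pruning* starts from $T=[m]$ and repeatedly deletes an outlier, an initial segment, or a final segment of $T$. It must end at a set with no outliers. Its choices may depend on the labels.

**Lemma 3** *A pruning makes at most $R=(d+1)\ln(1+2m/\nu^2)/\lambda$ outlier deletions. Given the ordered points, all possible results lie in a fixed family of at most $(m+1)^{7d^2}$ sets.*

**Proof:** No deletion increases $\det A_T$. Deleting an outlier multiplies it by $1-\bar x_i^\top A_T^{-1}\bar x_i<e^{-\lambda}$. All eigenvalues remain in $[\nu^2,\nu^2+2m]$, which gives the first claim.

The matrix $A_T^{-1}$ only increases, so a deleted outlier still violates the bound for the final $T$. Hence the final $T$ is the intersection of an interval of indices with $\{i:\bar x_i^\top A_T^{-1}\bar x_i\le\lambda\}$. The latter set is cut out by a halfspace in the $(d+1)^2$ entries of $\bar x_i\bar x_i^\top$. By Sauer's lemma there are at most $(m+1)^{(d+1)^2+3}$ possibilities. ■

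Since $R$ is polylogarithmic in $m$, we can fix $m=\mathrm{poly}(d,\log L,1/\tau,\log(1/\delta))$ such that
$$m\ge528R/\tau^2\qquad\text{and}\qquad m\ge C_0\,\tau^{-4}\ln(4/\delta), \tag{4}$$
where $C_0$ is a large absolute constant.

The next lemma is the reason that no margin is needed. It measures both signal and noise against the spread of $w\cdot x$ on the retained points, which may be exponentially small.

**Lemma 4** *Suppose $d_{TV}(P',Q')\ge\tau$. There is $\theta\in[-1,1]$ for which the following holds with probability at least $1-\delta/2$. Let $\ell_i=w\cdot x_i-\theta$. Every result $T$ of a pruning with $|T|\ge(1-\tau/8)m$ satisfies*
$$\sum_{i\in T}\sigma_i\ell_i\ \ge\ \frac\tau8\|\ell_T\|_1\ \ge\ K\|\ell_T\|_2,\qquad\|\ell_T\|_1\ge\frac{\tau m}{2L}.$$

**Proof:** Since $r$ is continuous and has mean one under $Q'$, we can choose $\theta$ with $r(\theta)=1$. Let
$$s_i=\mathbb E[\sigma_i\mid x_i]=\frac{r(w\cdot x_i)-1}{r(w\cdot x_i)+1}.$$
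This is a nondecreasing function of $\ell_i$, and $|s_i|\le L|\ell_i|$.

For a random point, the positive and negative parts of $s$ each have mean $d_{TV}(P',Q')/2$. By Hoeffding's inequality and (4), except with probability $\delta/4$, each sums to at least $3\tau m/8$ over $[m]$. Each then sums to at least $\tau m/4$ over $T$. This gives $\|\ell_T\|_1\ge\tau m/(2L)$, and hence $\|\ell_T\|_2\ge\tau/(2L)$.

On $\{i\in T:\ell_i>0\}$, the sequences $|s_i|$ and $|\ell_i|$ are similarly ordered, and the first has average at least $\tau/4$. The same is true on $\{i\in T:\ell_i<0\}$. Chebyshev's sum inequality on these two sets gives
$$\sum_{i\in T}s_i\ell_i\ge\frac\tau4\|\ell_T\|_1. \tag{5}$$

Let $\bar w=(w,-\theta)$. Then $\bar w^\top A_T\bar w\le2\nu^2+\|\ell_T\|_2^2\le2\|\ell_T\|_2^2$. Since $T$ has no outliers, Cauchy–Schwarz gives $\ell_i^2\le2\lambda\|\ell_T\|_2^2$ for $i\in T$. Combining this with $\|\ell_T\|_2^2\le\|\ell_T\|_\infty\|\ell_T\|_1$ yields
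$$\|\ell_T\|_2\le\sqrt{2\lambda}\,\|\ell_T\|_1=\frac{\tau}{8K}\|\ell_T\|_1. \tag{6}$$

Given the ordered points, the labels are independent. For a fixed $T$, Hoeffding's inequality gives $\sum_{i\in T}(\sigma_i-s_i)\ell_i\ge-K\|\ell_T\|_2$ except with probability $e^{-K^2/2}$. By Lemma 3, this holds for all results of prunings except with probability $\delta/4$. Together with (5) and (6), it proves the lemma. ■

We can now give the two subroutines.

> **TEST**
>
> Use $\delta=1/10$. Delete outliers, lowest index first, until none remain. Project $\sigma_T$ onto the column space of the matrix with rows $\bar x_i$, $i\in T$. Answer "far" if the projection has length at least $K$, and "close" otherwise.

**Lemma 5** TEST *answers "far" with probability at least $0.95$ if $d_{TV}(P',Q')\ge\tau$, and with probability at most $0.15$ if $d_{TV}(P',Q')\le1/(10m)$.*

**Proof:** At most $R\le\tau m/8$ points are deleted, and $\ell_T$ lies in the column space. Lemma 4 therefore gives the first claim.

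If $P'=Q'$, the labels are independent of the points and of $T$. The squared length of the projection then has mean at most $d+1\le K^2/10$, so "far" has probability at most $1/10$. If $d_{TV}(P',Q')\le1/(10m)$, the law of the whole sample is within total variation $1/20$ of that case. ■

> **CUT**
>
> Let $h:=\tau/16$. While possible, delete from $T$:
> - an outlier, or
> - a final segment $U$ with $\sum_U\sigma_i>h|U|$, or
> - an initial segment $U$ with $\sum_U\sigma_i<-h|U|$.
>
> Choose $e_i\in[-h,h]$, equal to $h$ before some index of $T$ and to $-h$ after it, so that $\sum_T(\sigma_i+e_i)=0$. Return $g:=\sum_T(\sigma_i+e_i)x_i$.

Such $e_i$ exist, because at termination $|\sum_T\sigma_i|\le h|T|$.

**Lemma 6** *Suppose $d_{TV}(P',Q')\ge\tau$, and $P'(S)\le Q'(S)+\tau^2/512$ for every upper set $S$ for $v$. With probability at least $1-\delta$,* CUT *returns $g\ne0$ with*
$$v\cdot g\le0\qquad\text{and}\qquad w\cdot g\ge\frac{\tau^2}{64L}\|g\|.$$

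**Proof:** Put $\eta'=\tau^2/512$. For every upper set, $\mathbb E[\sigma\mathbf 1_S(x)]\le\eta'/2$. By limits and averaging, this remains true when ties at the threshold are included at random. Also $\mathbb E\sigma=0$. By (4) and uniform convergence for thresholds, except with probability $\delta/2$, every final segment of $[m]$ has label sum at most $\eta'm$, and every initial segment has label sum at least $-\eta'm$.

Let $U^*$ be the union of the deleted final segments. It is a final segment of $[m]$ with at most $R$ outliers removed. Therefore
$$h|U^*|\le\sum_{i\in U^*}\sigma_i\le\eta'm+R.$$
The same bound holds for the initial segments. In total, at most $R+2(\eta'm+R)/h\le\tau m/8$ points are deleted, so Lemma 4 applies.

Let $a_i=\sigma_i+e_i$. These coefficients sum to zero over $T$. A final segment that omits the switching index has $a$-sum at most zero, by the stopping rule. A final segment that contains it has a complement with $a$-sum at least zero, again by the stopping rule. So all final segments have nonpositive $a$-sum. Since $v\cdot x_i$ is nondecreasing, summation by parts gives $v\cdot g\le0$.

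Finally,
$$w\cdot g=\sum_{i\in T}a_i\ell_i\ge\Big(\frac\tau8-h\Big)\|\ell_T\|_1\ge\frac{\tau^2m}{32L},$$
while $\|g\|\le2m$. ■

**Proof:**[Theorem 2] Put $\epsilon_0=\epsilon/10$ and $L=2G/\epsilon_0$. Run TEST with distance parameter $\epsilon_0$, and let $m_0$ be its sample size. Run CUT with distance parameter $\tau=1/(10m_0)$. Set
$$\eta=\tau^2/2048,\qquad\kappa=\epsilon_0/k,\qquad\xi=\eta\kappa .$$
Then $\eta\le\epsilon_0$, and $k$ and $1/\xi$ are polynomial in $d,\log G,1/\epsilon$.

Estimate each $P(B_j)$ to within $\kappa/2$. A tested slab then has mass at least $\kappa$, and an untested slab has mass less than $2\kappa$. We first assume that all randomized steps succeed.

*The subroutines apply.* Let $B=B_j$ be tested. By (3), $c_j\mu(B)\le(1+\eta)P(B)$. Hence
$$\frac{dP_B}{d\mu_B}=u(w\cdot x)\,\frac{\mu(B)}{P(B)}$$
is a nondecreasing $L$-Lipschitz function of $w\cdot x$. Again by (3), every upper set $S$ satisfies
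$$P_B(S)\le(1+\eta)^2\mu_B(S)+\eta\le\mu_B(S)+\tau^2/512 .$$

We sample $P_B$ by rejection from $P$, and $\mu_B$ by rejection from $\mu_{S_j}$. The oracle can sample $\mu_{S_j}$ because $\mu(S_j)\ge\kappa/(3G)$. Inequalities (2) and (3) give $c_j\mu(S_j)\le1+\xi$ and $c_{j+1}\mu(B)\ge(1-\eta)\kappa$. The acceptance probability is therefore at least $\kappa/2$.

*The algorithm stops.* A slab declared "far" has distance greater than $\tau$, so Lemma 6 applies to it. The resulting cut keeps every point within distance $r_0=\tau^2/(128L)$ of $w$. Thus all cuts keep the set $w+(r_0/2)(W-w)$, which contains a ball of radius $r_0/(2G)$. Each ellipsoid step reduces volume by a factor $e^{-\Omega(1/d)}$ [14]. So there are $O(d^2\log(G/r_0))$ steps.

*The output is accurate.* At termination, every tested slab has $d_{TV}(P_B,\mu_B)<\epsilon_0$. By (3), every slab satisfies $|P(B_j)-c_j\mu(B_j)|\le\eta P(B_j)+\xi$. Therefore
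$$\int_{B_j}|p-c_j|\,d\mu\le\eta P(B_j)+\xi+\begin{cases}2\epsilon_0P(B_j)&\text{if }B_j\text{ is tested,}\\4\kappa&\text{otherwise.}\end{cases}$$
Summing, and adding the mass outside $S_0$, bounds the error by
$$\eta+k\xi+2\epsilon_0+4k\kappa+\epsilon_0+\xi\le10\epsilon_0=\epsilon .$$
The output is nondecreasing in $v\cdot x$ because the $S_j$ are nested.

*Failure probability.* Repeat each TEST and take the majority answer. This makes its error exponentially small without changing $m_0$ or $\tau$. The number of steps and slabs does not depend on the confidence levels, so a union bound covers all tests, cuts and estimates. Lastly, request oracle accuracy much smaller than $\delta$ divided by the number of calls. All its samples may then be coupled with exact ones. ■

## 3 Implementing and removing the oracle

**Proof:**[Corollary 1] For $z\in\{-1,0,1\}^n$, impose $w'\cdot z\ge1$ if $w\cdot z>0$, and $w'\cdot z=0$ if $w\cdot z=0$. A multiple of $w$ solves this system. By Cramer's rule it also has an integer solution $w'$ with entries of magnitude $2^{O(n\log n)}$. This $w'$ orders the cube exactly as $w$ does, including ties.

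Take $\mu$ uniform, so that $p\le2^n$. Take $\phi(x)=x/n$ and rescale $w'$ into the unit ball. Linear interpolation between the attained scores gives a link with $G=2^{O(n\log n)}$.

After complementing some coordinates, an upper set is the solution set of a 0/1 knapsack constraint. Dyer [10] gives polynomial-time algorithms to sample such a set uniformly and to estimate its size within a factor $1\pm\zeta$. These implement the oracle. The remaining computations use rational linear algebra and the finite-precision ellipsoid method [14]. ■

**Proof:**[Corollary 2] Each upper set is convex and has a separation oracle. The shallow-cut ellipsoid method [14] either certifies that its volume is below $\zeta/G$, or finds inscribed and circumscribed ellipsoids whose ratio is polynomial in $n$. In the first case, return the estimate zero. In the second, the random walk of [11] samples the set approximately uniformly and estimates its volume within a factor $1\pm\zeta$, in polynomial time. ■

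For Ising energies we calibrate on each example separately. We choose a random set of spins and fit a single inverse temperature to them. The residual of this fit gives the update. The input graph $\Gamma$ is a guess at the true graph, and may be empty.

> **Local DENSITRON**
>
> Input: a graph $\Gamma$ of maximum degree at most $D$, and $0<\rho\le1/(D+2)$.
>
> Set $w^1:=0$. For $s:=1,\ldots,4n^3$:
>
> 1. Draw $x\sim P$. Mark each site independently with probability $\rho$. Let $I$ be the marked sites with no marked $\Gamma$-neighbor, and let $z:=x_I$.
> 2. For $i\in I$, define $F_i(v):=v_{i0}+\sum_{j\in[n]\setminus I}v_{ij}x_j$. Let $a:=F(w^s)$.
> 3. Let $\hat t$ maximize $\sum_{i\in I}\big(ta_iz_i-\ln\cosh(ta_i)\big)$ over $t\in[\alpha,\beta]$. Let $r:=z-\tanh(\hat ta)$.
> 4. Let $g^s$ be the gradient of the linear map $v\mapsto r\cdot F(v)$. Let $w^{s+1}$ be the Euclidean projection of $w^s+g^s/(4n^2)$ onto $\mathcal W$.
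>
> Output $\hat w:=w^s$ for a uniformly random $s\le4n^3$.

Let $\mathrm{miss}(\Gamma)$ be the sum of $|w_{ij}|$ over pairs $1\le i<j\le n$ that are not edges of $\Gamma$. The following bound is proved in the appendix.

**Theorem 4** *Assume* (1) *and $w\in\mathcal W$. For a constant $C=C(\alpha,\beta,D)$,* Local DENSITRON *satisfies*
$$\mathbb E\,\mathrm{err}(\hat w)\le C\Big(\frac{\log n}{\rho}+\rho\cdot\mathrm{miss}(\Gamma)\Big).$$

**Proof:**[Theorem 3] For (a), take $\Gamma$ empty and $\rho=1/(2\sqrt n)$, and use $\mathrm{miss}(\Gamma)\le n/2$.

For (b), start from the empty graph and run the algorithm repeatedly on fresh data. After each run, replace $\Gamma$ by
$$\Gamma'=\{ij:|\hat w_{ij}|\ge\gamma\alpha/(2\beta)\}.$$
Its degree is at most $D=2\beta/(\gamma\alpha)$. Each true edge absent from $\Gamma'$ contributes at least $(\gamma/2)^3$ to $\mathrm{err}(\hat w)$. Hence $\mathrm{miss}(\Gamma')\le8\gamma^{-3}\,\mathrm{err}(\hat w)$.

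Choose a constant $\rho\le1/(D+2)$ with $8C\rho/\gamma^3\le1/2$. Theorem 4 gives
$$\mathbb E\,\mathrm{miss}(\Gamma')\le\tfrac12\,\mathbb E\,\mathrm{miss}(\Gamma)+O(\log n).$$
After $\lceil\log_2n\rceil$ runs this expectation is $O(\log n)$. One further run then has expected error $O(\log n)$. Every false edge of the final $\Gamma'$ contributes at least $(\gamma\alpha^2/(2\beta^2))^3$ to that error. So the expected numbers of false and of missing edges are both $O(\log n)$. ■

## 4 Conclusions and future work

Monotonicity can replace the exponential form in two basic unsupervised problems. It suffices for density estimation when halfspaces can be sampled and measured, at a cost polynomial in the logarithm of the link's Lipschitz constant. With two-sided slope bounds, it suffices for approximate recovery of bounded-width Ising couplings without a sampler.

Corollary 1 is unlikely to extend to nonmonotone links or to an unknown product base distribution. Append a noisy parity bit to a uniform string. The resulting probabilities take two values, according to the parity of some $j=\sum_{i\in S}x_i$, and an accurate approximation that can be evaluated predicts the parity [18]. This is a single-index distribution with a nonmonotone link. For a large constant $A$, it is also the product of $A^{-j}$ and a nondecreasing function of $j$.

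Several questions remain open. The polynomial in Theorem 2 is large, and we have not determined the best sample complexity attainable in polynomial time. In Theorem 3(b), a gap remains between $O(\log n)$ and the constant lower bound. It would also be valuable to extend that theorem to threshold links, which (1) excludes.

## A Proof of Theorem 4

Below, $C$ denotes constants depending only on $\alpha,\beta,D$, and $\mathcal C=[\alpha/\beta,\beta/\alpha]$. Within a round, let $b=F(w)$ be the true fields. Let $q=\sum_{i<j,\ i,j\in I}|w_{ij}|$ be the total interaction inside $I$. Then $|a_i|,|b_i|\le1$ and $\mathbb Eq\le\rho^2\,\mathrm{miss}(\Gamma)$.

Let $\Pi_t$ be the product distribution on $\{\pm1\}^I$ proportional to $e^{t\,b\cdot z}$. We first show that, whatever the link, the spins in $I$ are dominated by a small number of these distributions.

**Lemma 7** *Fix $I$, with $k=|I|\ge1$, and fix the spins outside $I$. Let $\pi$ be the conditional law of $z=x_I$. Let $\Theta$ consist of $k+1$ equally spaced points from $\alpha$ to $\beta$. For every $z$ there is $t(z)\in\Theta$ with*
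$$\pi(z)\le4k\,e^{4\beta+2\beta q}\,\Pi_{t(z)}(z).$$

**Proof:** The energy is within $q$ of $H_0+b\cdot z$, for a constant $H_0$. Put $U(y)=u(H_0+y)$, and fix $y=b\cdot z$. By (1),
$$\pi(z)\le e^{2\beta q}/Z,\qquad\text{where }Z=\sum_{z'}U(b\cdot z')/U(y).$$
Let $\psi(t)=\Pi_t(b\cdot z'\ge y)$, which is continuous in $t$. There are three cases.

Suppose $\psi(\alpha)\ge1/2$. Each $z'$ with $b\cdot z'\ge y$ contributes at least $e^{\alpha(b\cdot z'-y)}=\Pi_\alpha(z')/\Pi_\alpha(z)$ to $Z$. So $Z\ge1/(2\Pi_\alpha(z))$.

Suppose $\psi(\beta)\le1/2$. The points with $b\cdot z'<y$ similarly give $Z\ge1/(2\Pi_\beta(z))$.

Otherwise $\psi(t)=1/2$ for some $t\in[\alpha,\beta]$. Draw two independent points from $\Pi_t$. With probability $1/4$, the first has score below $y$ and the second has score at least $y$. Change the first into the second one coordinate at a time. Each step changes the score by at most $2$, and each of the $k$ resulting points has law $\Pi_t$. Hence $\Pi_t(y\le b\cdot z'\le y+2)\ge1/(4k)$. Each $z'$ in this window contributes at least $1\ge e^{-2\beta}\Pi_t(z')/\Pi_t(z)$ to $Z$.

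In all cases, $1/Z\le4ke^{2\beta}\Pi_t(z)$ for some $t\in[\alpha,\beta]$. The derivative of $\ln\Pi_t(z)$ in $t$ has magnitude at most $2k$. Moving $t$ to $\Theta$ therefore costs at most another factor $e^{2\beta}$. ■

The next lemma is the analog of Lemma 1.

**Lemma 8** *For a uniformly random round, $\mathbb E\min_{c\in\mathcal C}\|b-ca\|^2\le C(\log n+\mathbb Eq)$.*

**Proof:** Condition on $w^s$, on a nonempty $I$, and on the spins outside $I$. This fixes $a$ and $b$. Let $N(z,t)$ be the length of the projection of $z-\tanh(tb)$ onto the span of $a$ and $b$. Hoeffding's inequality gives $\Pi_t(N(z,t)^2>y)\le4e^{-y/4}$.

Write $t=t(z)$ and $N=N(z,t(z))$. By Lemma 7 and a sum over $\Theta$,
$$\pi(N^2>y)\le16k(k+1)e^{4\beta+2\beta q}e^{-y/4}.$$
It follows that $\mathbb E_\pi N^2\le C(\log n+q)$.

The optimality of $\hat t$ gives $(\hat t-t)\,r\cdot a\ge0$. Put $e=tb-\hat ta$. On $[-\beta,\beta]$, the derivative of $\tanh$ is at least $\chi=\cosh^{-2}\beta$. Hence
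$$t\,r\cdot(b-a)\ \ge\ r\cdot e\ \ge\ \chi\|e\|^2-N\|e\|\ \ge\ \frac\chi2\|e\|^2-\frac{N^2}{2\chi}.$$
Since $\hat t/t\in\mathcal C$ and $r\cdot(b-a)=g^s\cdot(w-w^s)$, we obtain
$$g^s\cdot(w-w^s)\ge\frac{\chi\alpha}2\min_{c\in\mathcal C}\|b-ca\|^2-\frac{N^2}{2\chi\alpha}. \tag{7}$$
If $I$ is empty, this holds with $N=0$.

We have $\|w\|^2\le n$ and $\|g^s\|^2\le4n^2$. With step size $h=1/(4n^2)$, the projected gradient bound [24] gives
$$\sum_sg^s\cdot(w-w^s)\le\frac{\|w\|^2}{2h}+\frac h2\sum_s\|g^s\|^2\le4n^3 .$$
Averaging (7) over the $4n^3$ rounds proves the lemma. ■

We now pass from fields to couplings. The difficulty is that the best scale $c$ may depend on $x$. For $\hat w\in\mathcal W$, define
$$\omega_{ij}(c)=|w_{ij}-c\,\hat w_{ij}|^3,\qquad Y_I(c)=\sum_{i\in I}\ \sum_{j\in[n]\setminus I}\omega_{ij}(c).$$

**Lemma 9** *For fixed $I$ and $\hat w\in\mathcal W$, with $a=F(\hat w)$ and $x\sim P$,*
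$$\min_{c\in\mathcal C}Y_I(c)\le C\Big(1+\mathbb E\min_{c\in\mathcal C}\|b-ca\|^2\Big).$$

**Proof:** Let $c(x)$ minimize $\|b(x)-ca(x)\|^2+c^2$ over $\mathcal C$. For $i\in I$, set
$$f_i(x)=\big(b_i(x)-c(x)a_i(x)\big)^2+\frac{a_i(x)^2}{1+\|a(x)\|^2}.$$
Then $\sum_if_i(x)\le\min_{c\in\mathcal C}\|b-ca\|^2+C$.

Let $x^j$ be $x$ with spin $j\notin I$ flipped. The flip changes each of $a$ and $b$ by at most $2$ in $\ell_1$ norm. So it changes the derivative of the objective defining $c(x)$ by at most $C$ on $\mathcal C$. Strong convexity gives
$$|c(x)-c(x^j)|\le\frac{C}{1+\|a(x^j)\|^2}.$$
For fixed $c$, the flip changes $b_i-ca_i$ by exactly $2|w_{ij}-c\hat w_{ij}|$ in absolute value. Taking $c=c(x)$ yields
$$\big(w_{ij}-c(x)\hat w_{ij}\big)^2\le C\big(f_i(x)+f_i(x^j)\big).$$
By (1), $P(x)\le e^{2\beta}P(x^j)$. The right side therefore has expectation at most $C\,\mathbb Ef_i(x)$.

Multiply by $|w_{ij}|+(\beta/\alpha)|\hat w_{ij}|$. This factor is at least $|w_{ij}-c(x)\hat w_{ij}|$, and its sum over $j$ is at most $1+\beta/\alpha$. Summing over $i$ and $j$ gives $\mathbb E\,Y_I(c(x))\le C\sum_i\mathbb Ef_i(x)$, which proves the lemma. ■

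**Proof:**[Theorem 4] The iterate $w^s$ is independent of the $x$ and $I$ drawn in round $s$. So Lemmas 8 and 9 give
$$\mathbb E\min_{c\in\mathcal C}Y_I(c)\le C\big(\log n+\rho^2\,\mathrm{miss}(\Gamma)\big), \tag{8}$$
where $I$ is independent of the output $\hat w$. Fix $\hat w$. It remains to compare $Y_I(c)$ with $\Omega(c)=\sum_{i\ne j}\omega_{ij}(c)$, whose minimum over $\mathcal C$ is $2\,\mathrm{err}(\hat w)$.

For $i\ne j$, let $E_{ij}$ be the event that $i$ is marked while $j$ and all $\Gamma$-neighbors of $i$ are unmarked. It implies $i\in I$ and $j\notin I$. Its probability is at least $\rho(1-\rho)^{D+1}\ge\rho/e$. The events that depend on any one mark have total $\omega$-weight at most $M=(D+2)(1+\beta/\alpha)^3$.

Finner's inequality [12] states that $\mathbb E\prod_lf_l^{\theta_l}\le\prod_l(\mathbb Ef_l)^{\theta_l}$ for nonnegative functions $f_l$ of independent variables and exponents $\theta_l\ge0$, provided that the exponents of the functions depending on any one variable sum to at most one. Apply it to the functions $\exp(-\mathbf 1_{E_{ij}})$ with exponents $\omega_{ij}(c)/M$. Since $(1-1/e)/e>1/5$,
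$$\mathbb E_I\exp\Big(\frac{\rho\,\Omega(c)/5-Y_I(c)}M\Big)\le1\qquad\text{for each }c\in\mathcal C .$$
Sum this over $n+1$ equally spaced values of $c$ and apply Jensen's inequality. Both $\Omega$ and $Y_I$ are $Cn$-Lipschitz on $\mathcal C$, so
$$\mathbb E_I\max_{c\in\mathcal C}\big(\rho\,\Omega(c)/5-Y_I(c)\big)\le M\ln(n+1)+C .$$
Therefore $\frac{2\rho}5\,\mathrm{err}(\hat w)\le\mathbb E_I\min_{c\in\mathcal C}Y_I(c)+C\log n$. Averaging over $\hat w$ and using (8) proves the theorem. ■
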